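\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}_{S}(\mathcal{F}_{\ell,t})}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{Generalization Bounds for Recurrent Neural Networks without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent Neural Networks (RNNs) reuse their weights at every time step, and their complexity is usually bounded by covering the set of weights. In this way, Cheng, Huang and Ma obtained Rademacher complexity and generalization bounds for vanilla RNNs with Lipschitz losses. In this paper, we give a short, self-contained proof of those bounds. We apply Maurer's contraction argument directly to the weights, which replaces the loss of each training sequence by a random linear function. What remains is the norm of a single Gaussian vector, so no covering number, maximal inequality or entropy integral is needed. The proof treats the Frobenius and spectral norm cases together, gives an explicit constant, and removes both logarithmic factors from the original bounds.
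\end{abstract}

\end{frontmatter}

\section{Introduction}

Recurrent Neural Networks (RNNs) read a sequence one element at a time and summarize what they have read in a hidden state. A basic question about them is how far the risk of a trained network can exceed its empirical risk. This gap is controlled by the Rademacher complexity of the loss class \cite{mohri}, so the main task is to bound that complexity.

Early work measured the capacity of RNNs by the Vapnik-Chervonenkis dimension \cite{koiran}. Bounds in terms of the norms of the weights came later, following similar results for feed-forward networks \cite{bartlett}. Zhang et al.\ \cite{zhang} used the PAC-Bayes method, and Tu et al.\ \cite{tu} used the matrix $1$-norm and the Fisher-Rao norm. Chen et al.\ \cite{chen} showed that the output is Lipschitz in the weights, covered the set of weights, and applied Dudley's entropy integral.

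Cheng, Huang and Ma \cite{cheng} followed this last route for general Lipschitz losses and possibly unbounded activations. Their main result (Theorems 1 and 2 there) is the estimate
\begin{equation}\label{old}
\Rad=O\left(\frac{\rho d g_t\sqrt{\log d}\,\log(nr_t)}{n}\right),\qquad r_t=\rho_hB_xB_VB_Wc_t,
\end{equation}
together with its refinement under a spectral norm constraint and the resulting generalization bounds. The notation is recalled in Section \ref{main}. Their proof combines three lemmas on the recurrence with a matrix covering bound based on Maurey's sparsification, a product of covers, a truncated Dudley integral and Talagrand's contraction lemma.

In this paper, we show that the contraction step can do the work of all the covering steps. The loss of one training sequence is a Lipschitz function of the weights. Contracting with respect to the weights therefore removes the loss and the entire network at once. It leaves a linear function on a bounded set, whose supremum is bounded by the Cauchy-Schwarz inequality.

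\section{Contributions and related work}

This paper makes two contributions.
\begin{itemize}
\item We prove $\Rad\le 12\rho dg_t/n$ and its spectral norm version from the definitions, using one induction over the sample and one over time. This implies Theorem 1 of \cite{cheng}. Theorem 2 of \cite{cheng} follows by one application of McDiarmid's inequality.
\item We clarify the meaning of the factor $1/n$ in (\ref{old}). The constant $B_x$ must bound the matrix of all $n$ inputs at a time step. If it bounds only the individual inputs, the statement is false, and our theorem gives the correct order $n^{-1/2}$.
\end{itemize}

Neither ingredient of the proof is new by itself. The Lipschitz dependence on the weights is the starting point of \cite{chen,cheng}, and we derive it again with a separate constant for each sequence. The replacement of Rademacher signs by Gaussian vectors is Maurer's proof of the vector-contraction inequality \cite{maurer}, which extends the proof of scalar contraction by Meir and Zhang \cite{meir}. We prove the case we need in full. For networks with shared weights, Maurer's inequality has been applied to the outputs in order to remove the loss \cite{schnoor}, and the complexity of the network then remains to be bounded. Our simplification comes from applying it to the weights. Table \ref{tab} compares the resulting proof with the closest ones.

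\begin{table}[!ht]
\centering\small
\caption{Ingredients of the Rademacher complexity bounds.}\label{tab}
\begin{tabular}{lccc}
\hline
 & \cite[Theorem 2]{chen} & \cite{cheng} & Ours\\ \hline
Lipschitz estimate in the weights & yes & yes & yes\\
Contraction step & yes & yes & yes\\
Covering of the weight matrices & yes & yes & no\\
Entropy integral & yes & yes & no\\
Logarithmic factors & yes & yes & no\\ \hline
\end{tabular}
\end{table}

There are other standard ways to treat a class that is Lipschitz in its parameters. A net at a single scale avoids the entropy integral, but it needs a volume estimate, a maximal inequality and a choice of scale, and it loses a logarithm. Chaining with volumetric covers avoids this loss, as does the Sudakov-Fernique inequality, but both take longer to prove than the argument used here. A bound without logarithms for a gated recurrent architecture appears in the recent work \cite{storm}.

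Section \ref{main} describes the setting and states the bounds, and Section \ref{disc} concludes. The proofs are in Appendix \ref{proofs}. Appendix \ref{examples} contains two examples, which the proofs do not use.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\|\cdot\|_\sigma$ for the spectral norm. Thus $\|Av\|\le\|A\|_\sigma\|v\|\le\|A\|\|v\|$. The smallest Lipschitz constant of a map $\phi$ with respect to $\|\cdot\|$ is $\Lip(\phi)$. Inequalities between vectors are meant entry by entry.

\section{Generalization bounds of vanilla RNNs}\label{main}

Subsections \ref{model}--\ref{concepts} recall the setting of \cite{cheng}. The complexity bound is stated in subsection \ref{radsec}, and the generalization bound in subsection \ref{gensec}.

\subsection{The network and its risk}\label{model}

Fix a sequence length $t$. The sample is $S=\{(X_i,z_i)\}_{i=1}^n$, where $X_i=(x_{i,1},\dots,x_{i,t})$ is a sequence in $\R^{d_x}$ and $z_i\in\{1,\dots,K\}$ is its label. A vanilla RNN with weights $U\in\R^{d_h\times d_h}$, $V\in\R^{d_y\times d_h}$ and $W\in\R^{d_h\times d_x}$ computes
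\begin{equation}\label{rnn}
h_{i,0}=0,\qquad h_{i,s}=\sigma_h(Uh_{i,s-1}+Wx_{i,s}),\qquad f_t(X_i)=Vh_{i,t}.
\end{equation}
Let $d=\max\{d_x,d_h,d_y\}$, and let $\mathcal F_t$ be the class of maps $f_t$ obtained from a fixed nonempty set of admissible weights.

Any output transformation, such as the softmax, is regarded as part of the loss $\ell$. The loss class is $\mathcal F_{\ell,t}=\{(X,z)\mapsto\ell(f_t(X),z):f_t\in\mathcal F_t\}$. When $S$ consists of independent copies of a random pair $(X,z)$, the risk and the empirical risk are
\[
\mathcal R(f_t)=\E\,\ell(f_t(X),z),\qquad \widehat{\mathcal R}(f_t)=\frac1n\sum_{i=1}^n\ell(f_t(X_i),z_i).
\]

\subsection{Assumptions}

The constants in the following assumptions are positive.

\begin{assumption}\label{A1}
For each $s\le t$, the input matrix $x_s=(x_{1,s},\dots,x_{n,s})$ satisfies $\|x_s\|\le B_x$.
\end{assumption}

\begin{assumption}\label{A2}
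All admissible weights satisfy $\|U\|\le B_U$, $\|V\|\le B_V$ and $\|W\|\le B_W$.
\end{assumption}

\begin{assumption}\label{A3}
The map $\sigma_h$ is $\rho_h$-Lipschitz and vanishes at $0$.
\end{assumption}

\begin{assumption}\label{A4}
(i) The functions in $\mathcal F_{\ell,t}$ take values in $[0,C_t]$.
(ii) For all outputs $y,y'$ and labels $z$, $|\ell(y,z)-\ell(y',z)|\le\rho\|y-y'\|$.
\end{assumption}

\textbf{Remark:} Assumption 1 of \cite{cheng} bounds the Frobenius norm of the input data at each time step. We read it as a bound on the matrix of all $n$ inputs, which agrees with the estimate $\|h_t\|\le b\sqrt{nd}$ used there for activations bounded by $b$. This reading is forced, because Theorems 1 and 2 of \cite{cheng} both fail if $B_x$ bounds only the individual inputs (Appendix \ref{ex1}). When $\|x_{i,s}\|\le B$ for all $i$ and $s$, our results apply with $B_x=B\sqrt n$.

\subsection{Related concepts}\label{concepts}

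\begin{definition}
With independent uniform signs $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$, the empirical Rademacher complexity of the loss class is
\[
\Rad=\frac1n\,\E_\epsilon\sup_{f_t\in\mathcal F_t}\sum_{i=1}^n\epsilon_i\,\ell(f_t(X_i),z_i).
\]
\end{definition}

To describe the dependence on $t$, put $\lambda=\rho_hB_U$ and $c_0=b_0=0$, and define
\begin{gather}
c_s=\lambda c_{s-1}+1,\qquad b_s=\lambda b_{s-1}+c_{s-1},\label{cb}\\
g_t=\rho_hB_xB_VB_W\max\{c_t,\rho_hB_Ub_t\}.\label{g}
\end{gather}
The same formulas with $\lambda=\rho_hM_U$ define $c_s'$, $b_s'$ and $g_t'$. These are exactly the constants of \cite{cheng}. Indeed, $c_t=\sum_{j=0}^{t-1}\lambda^j$ and $b_t$ is its derivative in $\lambda$, so for $\lambda\neq1$,
\[
c_t=\frac{\lambda^t-1}{\lambda-1},\qquad b_t=\frac{t\lambda^{t-1}-c_t}{\lambda-1}.
\]

\subsection{The Rademacher complexity}\label{radsec}

\begin{theorem}\label{T1}
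Let Assumptions \ref{A1}--\ref{A3} and \ref{A4} (ii) hold.

(a) For every sample size $n$,
\[
\Rad\le\frac{12\rho dg_t}{n}.
\]

(b) If all admissible weights also satisfy $\|U\|_\sigma\le M_U$, then
\[
\Rad\le\frac{12\rho dg_t'}{n}.
\]
\end{theorem}

\textbf{Remark for Theorem \ref{T1}:} The factor $\sqrt{\log d}\,\log(nr_t)$ is at least $(\log2)^{3/2}$ once $d\ge2$ and $nr_t\ge2$, so part (a) implies the asymptotic bound (\ref{old}). It also improves the explicit bound in the appendix of \cite{cheng},
\[
\frac{8\rho}{n}+\frac{72\rho dg_t}{n}\sqrt{3\log(2d^2)}\,\log(2nr_t),
\]
for all $d\ge1$ and $nr_t\ge1$. The same comparisons hold for part (b).

The proof is in Appendix \ref{pf1}. After the three weight matrices are rescaled to norm at most one, the loss of the $i$-th sequence has some Lipschitz constant $L_i$ in the weights. Contraction bounds $n\Rad$ by a constant times $d(\sum_iL_i^2)^{1/2}$, and the recurrence gives $(\sum_iL_i^2)^{1/2}\le3\rho g_t$.

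\subsection{The generalization bounds}\label{gensec}

Let $\hat z$ be the label predicted from $f_t(X)$. We say that $\ell$ dominates the classification error if $\ell(f_t(X),z)\ge1$ whenever $\hat z\ne z$.

\begin{theorem}\label{T2}
Let $S$ be an i.i.d.\ sample, let Assumptions \ref{A1}--\ref{A4} hold, and let $\delta\in(0,1)$.

(a) With probability at least $1-\delta$, every $f_t\in\mathcal F_t$ satisfies
\[
\mathcal R(f_t)\le\widehat{\mathcal R}(f_t)+\frac{24\rho dg_t}{n}+3C_t\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

(b) If all admissible weights also satisfy $\|U\|_\sigma\le M_U$, then $g_t$ can be replaced by $g_t'$.

If $\ell$ dominates the classification error, the same bounds hold with $\mathbb P[\hat z\neq z]$ on the left.
\end{theorem}

\textbf{Remark for Theorem \ref{T2}:} This gives Theorem 2 of \cite{cheng} with no requirement that $n$ be large. The proof in Appendix \ref{pf2} also allows $B_x$ to be the observed value $\max_{s\le t}\|x_s\|$.

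Domination is implicit in \cite{cheng}, where it enters through the inequality $\mathbb P[\hat z\ne z]\le\mathcal R(f_t)$. The zero loss shows that it cannot be omitted. When $\hat z$ is a label of largest score, the hinge and ramp losses have this property. So does the cross-entropy loss divided by $\log2$, since on an error the true label has softmax probability at most $1/2$.

\section{Discussion}\label{disc}

We have derived the main bounds of \cite{cheng}, without their logarithmic factors, from a single contraction in the space of weights. The architecture enters only through the Lipschitz constants of the individual losses. In particular, $\sigma_h$ need not act entry by entry, and the set of admissible weights need not be convex.

Two further results of \cite{cheng} are separate from the theorems proved here. One is the estimation error bound under a Bernstein condition, which we do not address. The other is Corollary 1 there, a refinement for bounded activations. Appendix \ref{ex2} shows that it cannot hold with a constant independent of $B_x$.

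\begin{appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proof of the generalization error bound}\label{proofs}

\subsection{Proof of Theorem \ref{T1}}\label{pf1}

We begin with the contraction step, following the argument of \cite{maurer,meir}.

\begin{lemma}\label{L}
Let $\Theta$ be a nonempty subset of $\{\theta\in\R^p:\|\theta\|\le R\}$, and let $\phi_i:\Theta\to\R$ be $L_i$-Lipschitz for $i=1,\dots,n$. With $L=(L_1,\dots,L_n)$,
\[
\E\sup_{\theta\in\Theta}\sum_{i=1}^n\epsilon_i\phi_i(\theta)\le R\sqrt{\pi p/2}\;\|L\|.
\]
\end{lemma}

\begin{proof}
Take Gaussian vectors $\xi_i\sim N(0,\frac\pi2L_i^2I_p)$, independent of each other and of the signs. The variance is chosen so that $\E|\langle\xi_i,v\rangle|=L_i\|v\|$ for every $v\in\R^p$. For any bounded $F:\Theta\to\R$ and any $\theta,\theta'\in\Theta$,
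\begin{align*}
(F+\phi_i)(\theta)+(F-\phi_i)(\theta')
&\le\E\big[F(\theta)+F(\theta')+|\langle\xi_i,\theta-\theta'\rangle|\big]\\
&\le\E\Big[\sup_\Theta\big(F+\langle\xi_i,\cdot\rangle\big)+\sup_\Theta\big(F-\langle\xi_i,\cdot\rangle\big)\Big].
\end{align*}
The second inequality holds for each value of $\xi_i$: in the first supremum use whichever of $\theta,\theta'$ has the larger inner product with $\xi_i$, and in the second use the other. Take the supremum over $\theta,\theta'$ and divide by two. Since $\xi_i$ is symmetric, we obtain
\[
\E_{\epsilon_i}\sup_\Theta\big(F+\epsilon_i\phi_i\big)\le\E_{\xi_i}\sup_\Theta\big(F+\langle\xi_i,\cdot\rangle\big).
\]
Apply this for $i=1,\dots,n$ in turn, conditionally on the other variables, with $F=\sum_{j<i}\langle\xi_j,\cdot\rangle+\sum_{j>i}\epsilon_j\phi_j$. By the Cauchy-Schwarz inequality,
\[
\E\sup_\Theta\sum_i\epsilon_i\phi_i
\le\E\sup_{\theta\in\Theta}\Big\langle\sum_i\xi_i,\theta\Big\rangle
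\le R\Big(\E\Big\|\sum_i\xi_i\Big\|^2\Big)^{1/2}
=R\sqrt{\pi p/2}\;\|L\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\lambda=\rho_hB_U$ in case (a). In case (b), let $\lambda=\rho_hM_U$ and omit the primes on $c_s,b_s,g_t$. In both cases $\rho_h\|U\|_\sigma\le\lambda$.

Let $\Theta$ be the set of rescaled admissible weights $\theta=(U/B_U,V/B_V,W/B_W)$. These are vectors of norm at most $\sqrt3$ in dimension $p\le3d^2$. Regard $h_{i,s}$ and $\phi_i=\ell(f_t(X_i),z_i)$ as functions on $\Theta$, and define nonnegative vectors in $\R^n$ by
\begin{gather*}
u_s=\big(\|x_{i,s}\|\big)_{i},\qquad H_s=\big(\sup\nolimits_\Theta\|h_{i,s}\|\big)_{i},\\
D_s=\big(\Lip(h_{i,s})\big)_{i},\qquad L=\big(\Lip(\phi_i)\big)_{i}.
\end{gather*}
As functions of $\theta$, the matrices $U,V,W$ have Lipschitz constants at most $B_U,B_V,B_W$. We use the identity $Ah-A'h'=A(h-h')+(A-A')h'$ for the products $Uh_{i,s-1}$ and $Vh_{i,t}$ in (\ref{rnn}). With Assumptions \ref{A2}, \ref{A3} and \ref{A4} (ii), this gives
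\begin{align*}
H_s&\le\lambda H_{s-1}+\rho_hB_Wu_s,\\
D_s&\le\lambda D_{s-1}+\rho_hB_UH_{s-1}+\rho_hB_Wu_s,\\
L&\le\rho B_V(D_t+H_t).
\end{align*}
Here $H_0=D_0=0$, and $\|u_s\|\le B_x$ by Assumption \ref{A1}. Put $\kappa=\rho_hB_WB_x$ and take Euclidean norms. The triangle inequality and (\ref{cb}) give, by induction on $s$,
\[
\|H_s\|\le\kappa c_s,\qquad\|D_s\|\le\kappa(c_s+\rho_hB_Ub_s).
\]
Hence $\|L\|\le\rho B_V\kappa(2c_t+\rho_hB_Ub_t)\le3\rho g_t$ by (\ref{g}). Lemma \ref{L} now yields
\[
n\Rad\le\sqrt3\cdot\sqrt{3\pi d^2/2}\cdot3\rho g_t=9\sqrt{\pi/2}\;\rho dg_t\le12\rho dg_t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{pf2}

This step is the standard symmetrization argument \cite{mohri}, included for completeness. It uses McDiarmid's inequality \cite{mcdiarmid}: if a function $\Psi$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\Psi\le\E\Psi+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$. We apply it to
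\[
\Psi(S)=\sup_{f_t\in\mathcal F_t}\big(\mathcal R(f_t)-\widehat{\mathcal R}(f_t)\big)-2\Rad.
\]
The suprema are measurable because the losses are bounded and continuous in the weights.

Let $\tilde\phi_i$ be the losses on an independent copy of $S$. Exchanging the $i$-th observations of the two samples preserves their joint law. Together with Jensen's inequality, this gives
\begin{align*}
\E\sup_{\mathcal F_t}(\mathcal R-\widehat{\mathcal R})
&\le\E\sup_\Theta\frac1n\sum_i(\tilde\phi_i-\phi_i)\\
&=\E\sup_\Theta\frac1n\sum_i\epsilon_i(\tilde\phi_i-\phi_i)\le2\,\E\,\Rad,
\end{align*}
so $\E\Psi\le0$. By Assumption \ref{A4} (i), changing one observation changes the two terms of $\Psi$ by at most $C_t/n$ and $2C_t/n$. Therefore $\Psi\le3C_t\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. Applying Theorem \ref{T1} to the observed sample proves (a) and (b). If $\ell$ dominates the classification error, then $\mathbb P[\hat z\ne z]\le\mathcal R(f_t)$, which proves the last assertion. \qed

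\section{Two examples}\label{examples}

In both examples $t=1$ and $K=d_y=2$. We use the ramp loss $\ell(y,z)=\min\{1,\max\{0,1-y_z+y_{3-z}\}\}$, for which $\rho=\sqrt2$ and $C_t=1$.

\subsection{The normalization of the inputs}\label{ex1}

Let $\sigma_h$ be the ReLU, $d_x=d_h=m$ and $B_V=B_W=\sqrt m$. Let every input be one of the standard basis vectors $e_1,\dots,e_m$. Take $W=I_m$, and let each column of $V$ be $(1,0)^T$ or $(0,1)^T$. These networks realize all $2^m$ classifiers of the basis vectors, and their ramp loss equals their classification error.

If all labels are $1$, the two constant classifiers have losses identically $0$ and identically $1$. Thus
\[
\Rad\ge\frac1n\,\E\max\Big\{0,\sum_i\epsilon_i\Big\}\sim\frac1{\sqrt{2\pi n}}.
\]
So (\ref{old}) fails with $B_x=1$, while Theorem \ref{T1} with $B_x=\sqrt n$ has the correct order in $n$.

Next, let the inputs and labels be uniform and independent, so that every classifier has error $1/2$. Let $N_k$ be the number of labels $1$ minus the number of labels $2$ observed at $e_k$. The best of the networks above has empirical risk $\frac12-\frac1{2n}\sum_k|N_k|$. By the central limit theorem, $\sqrt n$ times its generalization gap converges in distribution to $\frac1{2\sqrt m}\sum_k|\gamma_k|$, where the $\gamma_k$ are independent standard normal variables. This limit has mean $\sqrt{m/(2\pi)}$ and variance at most $1/4$. For fixed $\delta$ and sufficiently large $m$, the gap therefore cannot be bounded by $O(\log n/n)+3\sqrt{\log(2/\delta)/(2n)}$ with probability $1-\delta$.

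\subsection{Bounded activation operators}\label{ex2}

Let $d_x=d_h=1$, $\sigma_h=\sin$ and $B_V=B_W=1$. In this setting, the expression in Corollary 1 of \cite{cheng} is $O(\log n/\sqrt n)$ however large $B_x$ is.

Take $x_{i,1}=2\pi\cdot8^{i-1}$ and $z_i=1$. Given the signs, choose $V=(1,0)^T$ and $W=\sum_{j=1}^na_j8^{-j}$, where $a_j=5$ if $\epsilon_j=1$ and $a_j=1$ otherwise. Modulo $2\pi$, the number $Wx_{i,1}$ lies in $[a_i\pi/4,(a_i+1)\pi/4)$. The $i$-th loss is therefore $1$ when $\epsilon_i=1$ and at most $1/2$ when $\epsilon_i=-1$. It follows that $\Rad\ge1/4$ for every $n$.

\end{appendices}

\end{document}
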